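# A Look at the Limits of Spectral Sample Design through the Lens of Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The power spectrum of a sampling pattern determines the generalization error of a hypothesis that is fixed in advance. We determine what it guarantees for a hypothesis that is trained on the samples. For 0–1 losses with regular boundaries, we prove matching upper and lower bounds for every nondecreasing spectral profile with a moderate cutoff. With $N$ samples in $d$ dimensions and at least $d$ parameters, the best possible mean square guarantees for the random, Poisson disk and blue noise profiles are $N^{-2/(d+1)}$, $N^{-2(d+2)/(d(d+3))}$ and $N^{-2/d}$. For $d\ge3$, all three are polynomially worse than the rate $1/N$ of independent samples, and with fewer than $d$ parameters the profile has no effect on the guarantee. The lower bounds are attained by empirical risk minimization over the translates of a single ball.

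## 1 Introduction

Classical generalization bounds assume independent training data and hold uniformly over a hypothesis class [4]. Extensions to dependent data typically constrain the conditional law of each sample given the others [5]. Designed samples are usually described by much less information, namely their power spectrum or, equivalently, their pair correlation function [3].

Building on the variance analysis of Monte Carlo integration [2], Kailkhura, Thiagarajan, Li and Bremer [1] expressed the generalization error through the power spectrum. For losses with a jump along a smooth boundary, they obtained the rate $N^{-1-1/d}$ for blue noise, against $N^{-1}$ for random sampling. They present their observations as independent of the training algorithm. Their formula, however, requires the loss to be independent of the samples, and training destroys this independence. We ask how far spectral bounds can be extended to trained hypotheses.

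Two earlier results come closest. Narayanan [8] showed that three-wise independence can enlarge the maximum of a random walk by a logarithmic factor. Our one-parameter case is an analogue for empirical measures. Pillichshammer and Sonnleitner [9] showed that every lattice rule has discrepancy at least of order $N^{-1/d}$ over convex sets. We know of no earlier result giving the worst case for a prescribed spectrum. For a flat spectrum it turns out to be $N^{-1/(d+1)}$, polynomially larger than the lattice bound.

**Contributions and Findings**: We first bound the error of any training algorithm in terms of the spectrum (Theorem 1). This step uses standard tools: chaining with second moments [6] and an Erdős–Turán argument [7]. Our main result is that the bound is sharp for every profile with cutoff up to a constant times $N^{1/d}$ (Theorem 2). In particular, we construct two blue noise samplers that both meet the guarantees of [1]. On the same learning problem, one has error of order $N^{-2/d}$ and the other has error $O(N^{-1-1/d}\log^2N)$ (Theorem 3). For the random profile, the worst case is attained by a sampler whose spectrum is exactly that of independent points (Theorem 4). The lower bounds also hold for the excess risk (Corollary 1).

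## 2 Preliminaries - Spectra and Spectral Profiles

We work on the torus $\mathbb T^d$ with $d\ge2$, and write $e(t)=e^{2\pi it}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend neither on $N$ nor on the profile defined below. Throughout, $N$ is sufficiently large.

**Power Spectrum**: A sampler is a random list $x_1,\dots,x_N\in\mathbb T^d$. It is *homogeneous* if its law is invariant under translations. For $k\in\mathbb Z^d\setminus\{0\}$, put

$$S(k)=\sum_{j}e(-k\cdot x_j),\qquad P(k)=\frac1N\,\mathbb E|S(k)|^2 .$$

**Spectral Profile**: A *profile with cutoff* $\rho$ is a nondecreasing function $\Phi:(0,\infty)\to[0,1]$ with $\Phi(r)=1$ for $r>\rho$. It may depend on $N$. We write $P\le B\Phi$ if $P(k)\le B\,\Phi(|k|)$ for all $k\neq0$. The *critical frequency* of $\Phi$ is

$$\lambda_\Phi=\sup\{\lambda>0:\ \lambda^{d+1}\Phi(\lambda)\le N\}.$$

It satisfies $N^{1/(d+1)}\le\lambda_\Phi\le\max(N^{1/(d+1)},\rho)$.

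## 3 Risk Minimization on Designed Samples

We identify a hypothesis with its loss function $\ell$ on $\mathbb T^d$. The gap between its population risk and its empirical risk is

$$D(\ell)=\int\ell-\frac1N\sum_j\ell(x_j).$$

**Generalization Error**: Following [1], we set $\mathrm{gen}(\ell)=\mathbb E\,D(\ell)^2$. For a homogeneous sampler and a fixed bounded $\ell$, averaging over translations and applying Parseval's identity gives the formula of [1, 2]:

$$\mathbb E\,D(\ell)^2=\frac1N\sum_{k\ne0}P(k)\,|\hat\ell(k)|^2. \tag{1}$$

A training algorithm outputs a loss $\ell_S$ that depends on the samples, and (1) no longer applies.

**Regular Classes**: Let $p\ge1$ be an integer. A class $\mathcal L$ of losses $1_\Omega$ is *$p$-regular* if, for some constant $A$ and all $0<\delta\le1$:

- **(R1)** the $\delta$-neighborhood of each boundary $\partial\Omega$ has volume at most $A\delta$;
- **(R2)** $\mathcal L$ is covered by at most $A\delta^{-p}$ brackets $\{\ell:L\le\ell\le U\}$, where $L$ and $U$ are indicators with $\int(U-L)\le\delta$.

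The integer $p$ plays the role of the number of parameters. For independent uniform samples, every regular class satisfies $\mathbb E\sup_{\mathcal L}D(\ell)^2\lesssim1/N$ [4, Theorems 2.14.2 and 2.14.5]. We use this fact only for comparison.

**A Test Problem**: Put $q=\min(p,d)$. Let $\ell_0$ be the indicator of the ball of radius $1/4$ in the first $q$ coordinates, and let

$$\mathcal B_q=\{\ell_\theta=\ell_0(\cdot-\theta):\ \theta\in\mathbb T^d\}.$$

These are the 0–1 losses of ball classifiers when all labels are $0$. The class is $p$-regular. All its members have the same population risk, so every empirical risk minimizer satisfies

$$D(\ell_{\rm ERM})=\max_\theta D(\ell_\theta)\ \ge\ \int D(\ell_\theta)\,d\theta=0. \tag{2}$$

## 4 Connecting the Error of Trained Hypotheses with the Spectrum

From now on we assume $(d,p)\ne(2,1)$. Define

$$\Delta=\begin{cases}N^{-1/2}\log N,&p=1,\\ N^{-1/(p+1)},&2\le p\le d-1,\\ 1/\lambda_\Phi,&p\ge d.\end{cases}$$

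**Theorem 1.** *Let $\mathcal L$ be $p$-regular, let $\Phi$ be a profile, and let $B$ be a constant. Every homogeneous sampler with $P\le B\Phi$ satisfies*

$$\mathbb E\sup_{\ell\in\mathcal L}D(\ell)^2\lesssim\Delta^2 .$$

*Hence $\mathrm{gen}(\ell_S)\lesssim\Delta^2$ for every training algorithm with values in $\mathcal L$.*

*Proof.* See Appendix A. ∎

## 5 Worst and Best Case Samplers

### 5.1 Worst-Case Sampler

The spectrum records the sizes of the coefficients $S(k)$ and ignores their phases. We align the phases so that many small coefficients add up along one sphere. The first lemma provides a density perturbation of this kind.

**Lemma 1.** *Let $\Phi$ have cutoff at most $N^{1/d}$. There is a real trigonometric polynomial $v$ with $\int v=0$ such that*

$$\|v\|_\infty\le1,\qquad N|\hat v(k)|^2\le\Phi(|k|)\ \ (k\ne0),\qquad -\int\ell_0\,v\gtrsim\Delta .$$

*If $\Phi\equiv1$, then $v$ has $O(N^{q/(q+1)})$ nonzero coefficients.*

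*Proof.* See Appendix B. ∎

Independent samples from a perturbed density would fill the zero region with noise. The second lemma samples a density with no noise at low frequencies and almost no extra noise elsewhere.

**Lemma 2.** *For each $\varepsilon\in(0,1)$ there is $c_0=c_0(d,\varepsilon)\in(0,1]$ with the following property. If $v$ is a Borel function with $\int v=0$ and $|v|\le1/4$, there is an $N$-point sampler such that:*

- *(a) $\mathbb E\sum_jf(x_j)=N\int f\,(1+v)$ for every bounded Borel function $f$;*
- *(b) $S(k)$ is non-random for $|k|\le c_0N^{1/d}$;*
- *(c) $\operatorname{Var}S(k)\le(1+\varepsilon)N$ for every $k$.*

*Proof.* See Appendix C. ∎

Property (b) is an equal-weight design condition of the optimal order, as in [10]. The difficulty is to obtain it together with (a) and (c). We reveal the binary digits of two sets of points alternately, and each set cancels the low-frequency error just made by the other. The idea of feeding back rounding errors comes from noise-shaping quantization [11].

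**Theorem 2.** *For each $\varepsilon\in(0,1)$ there is $c_0>0$ such that the following holds. For every profile $\Phi$ with cutoff at most $c_0N^{1/d}$, there is a homogeneous sampler with $P\le(1+\varepsilon)\Phi$ for which empirical risk minimization over $\mathcal B_q$ satisfies*

$$\mathbb E\,D(\ell_{\rm ERM})\gtrsim\Delta,\qquad\text{and hence}\qquad \mathrm{gen}(\ell_{\rm ERM})\asymp\Delta^2 .$$

*Proof.* Take $v$ from Lemma 1. Apply Lemma 2, with tolerance $\varepsilon/2$, to the function $\varepsilon v/4$. Then translate all points by an independent uniform vector $\theta$. The resulting sampler is homogeneous, and

$$P(k)\le\frac{\varepsilon^2}{16}N|\hat v(k)|^2+\Big(1+\frac\varepsilon2\Big)1_{\{|k|>c_0N^{1/d}\}}\le(1+\varepsilon)\Phi(|k|).$$

By (2) and Lemma 2(a),

$$\mathbb E\,D(\ell_{\rm ERM})\ge\mathbb E\,D(\ell_\theta)=-\frac\varepsilon4\int\ell_0v\gtrsim\Delta .$$

Jensen's inequality and Theorem 1 complete the proof. ∎

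### 5.2 Best-Case Sampler

Without the perturbation, the same construction keeps the rate of [1] after training, up to logarithms.

**Theorem 3.** *For each $\varepsilon\in(0,1)$ there are $c_0>0$ and a homogeneous sampler with $P(k)=0$ for $0<|k|\le c_0N^{1/d}$ and $P\le1+\varepsilon$ everywhere, such that*

$$\mathbb E\sup_{\ell\in\mathcal B_d}D(\ell)^2\lesssim N^{-1-1/d}\log^2N .$$

*Proof.* See Appendix D. ∎

## 6 Sampler-Specific Bounds for Trained Hypotheses

**Random Sampler**: Here $\Phi\equiv1$ and $\lambda_\Phi=N^{1/(d+1)}$. In this case the spectrum can be matched exactly, and so can the third-order statistics.

**Theorem 4.** *Let $\Phi\equiv1$. There is a homogeneous sampler whose points are uniform and three-wise independent, so that $P\equiv1$, and for which empirical risk minimization over $\mathcal B_q$ satisfies $\mathbb E\,D(\ell_{\rm ERM})\gtrsim\Delta$.*

*Proof.* See Appendix E. ∎

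On $\mathcal B_d$, two samplers with identical spectra and identical pair correlation functions therefore have errors $O(1/N)$ and $\asymp N^{-2/(d+1)}$.

**Blue Noise Sampler**: Here $\Phi(r)=1_{\{r>\rho_z\}}$ with $\rho_z\asymp N^{1/d}$, so $\lambda_\Phi=\rho_z$. Take $\rho_z=c_0N^{1/d}$ and $p=d$ in Theorem 2. The resulting sampler integrates every loss of bandwidth $\rho_z$ exactly. By (1), its error on any fixed loss is at most $1+\varepsilon$ times that of ideal step blue noise with the same zero region. Yet its error after training is of order $N^{-2/d}$. For $d=2$ the gain in rate over independent sampling is lost. For $d\ge3$ the ranking of the two samplers is reversed.

**Poisson Disk Sampler**: At the maximal radius considered in [1], the ideal spectrum is one minus the normalized Fourier transform of a ball of volume $1/N$. It is comparable to $\Phi(r)=\min(1,r^2/\rho^2)$ with $\rho=c_0N^{1/d}$. Solving $\lambda^{d+3}=N\rho^2$ gives $\lambda_\Phi\asymp N^{(d+2)/(d(d+3))}$. Our lower bound concerns this spectral profile. The sampler attaining it is not required to have a minimum distance.

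## 7 Convergence Analysis for Trained Hypotheses

### 7.1 Dependence on the Sample Size

The table lists the guarantees on $\mathrm{gen}$. The fixed-loss column follows from (1) and from (4) below. The three trained columns are sharp.

| Profile | Fixed loss | Trained, $p=1$ | Trained, $2\le p<d$ | Trained, $p\ge d$ |
|---|---|---|---|---|
| Random | $N^{-1}$ | $N^{-1}\log^2N$ | $N^{-2/(p+1)}$ | $N^{-2/(d+1)}$ |
| Poisson disk | $N^{-1-1/d}$ | $N^{-1}\log^2N$ | $N^{-2/(p+1)}$ | $N^{-2(d+2)/(d(d+3))}$ |
| Blue noise | $N^{-1-1/d}$ | $N^{-1}\log^2N$ | $N^{-2/(p+1)}$ | $N^{-2/d}$ |

The same rates govern the quality of the selected hypothesis. The excess risk of an empirical risk minimizer is at most $2\sup_{\mathcal L}|D|$, so its mean is $O(\Delta)$. This is also sharp.

**Corollary 1.** *For the samplers of Theorems 2 and 4, one can add to $\mathcal B_q$ a single ball of slightly smaller radius, depending on $N$, so that empirical risk minimization has excess risk $\gtrsim\Delta$ with probability $\gtrsim1$.*

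*Proof.* See Appendix F. ∎

### 7.2 Some Consequences for Sample Design

Formula (1) is the right criterion for a validation set, where the hypothesis does not depend on the samples. For a training set, the guarantee carried by a profile depends only on its critical frequency, and only when $p\ge d$. In dimension $d\ge3$, none of the profiles in Theorem 2 certifies even the rate of independent sampling.

This does not mean that blue noise patterns used in practice train badly. Theorem 3 shows that some train very well. Its proof uses the conditional independence of many local choices, which the spectrum does not record. A design principle for training data needs some property of this kind in addition to a target spectrum.

## 8 Conclusions

We found the exact order of the generalization guarantee that a spectral profile provides after training. Several refinements remain open. Outside the flat case, our samplers lie below $(1+\varepsilon)\Phi$ and do not match $\Phi$ exactly. Their zero region is a small constant fraction of the maximal radius proposed in [1]. We did not treat $(d,p)=(2,1)$ or track the dependence of constants on $d$. It would also be useful to know which order of correlations first guarantees the rate $1/N$. By Theorem 4, order three does not.

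## References

[1] B. Kailkhura, J. J. Thiagarajan, Q. Li and P.-T. Bremer. A look at the effect of sample design on generalization through the lens of spectral analysis. arXiv:1906.02732, 2019.

[2] A. Pilleboue, G. Singh, D. Coeurjolly, M. Kazhdan and V. Ostromoukhov. Variance analysis for Monte Carlo integration. *ACM Trans. Graph.* 34, 2015.

[3] D. Heck, T. Schlömer and O. Deussen. Blue noise sampling with controlled aliasing. *ACM Trans. Graph.* 32, 2013.

[4] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[5] Y. Dagan, C. Daskalakis, N. Dikkala and S. Jayanti. Learning from weakly dependent data under Dobrushin's condition. arXiv:1906.09247, 2019.

[6] G. Pisier. Some applications of the metric entropy condition to harmonic analysis. *Lecture Notes in Math.* 995, 1983.

[7] L. Colzani, G. Gigante and G. Travaglini. Trigonometric approximation and a general form of the Erdős–Turán inequality. *Trans. Amer. Math. Soc.* 363, 2011.

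[8] S. Narayanan. Three-wise independent random walks can be slightly unbounded. *Random Structures Algorithms* 61, 2022.

[9] F. Pillichshammer and M. Sonnleitner. A note on isotropic discrepancy and spectral test of lattice point sets. *J. Complexity* 58, 2020.

[10] A. Bondarenko, D. Radchenko and M. Viazovska. Optimal asymptotic bounds for spherical designs. *Ann. of Math.* 178, 2013.

[11] I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data. *Ann. of Math.* 158, 2003.

[12] S. C. Milne. Peano curves and smoothness of functions. *Adv. Math.* 35, 1980.

[13] A. B. Owen. Monte Carlo variance of scrambled net quadrature. *SIAM J. Numer. Anal.* 34, 1997.

[14] J. Beck and W. W. L. Chen. *Irregularities of Distribution*. Cambridge University Press, 1987.

[15] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

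[16] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* 31, 1979.

# Appendix

## A Proof of Theorem 1

In both cases we bound the supremum by a measurable random variable, so no measurability assumption on $\mathcal L$ is needed.

**The case $p\le d-1$.** By (1), $\mathbb E\,D(f)^2\le B\|f\|_2^2/N$ for every fixed bounded $f$. For $0\le j\le J$, cover $\mathcal L$ by $O(2^{jp})$ brackets of size $2^{-j}$, each containing a member of $\mathcal L$. Link each bracket of level $j\ge1$ to one bracket of level $j-1$ that shares a member with it. The upper indicators of two linked brackets differ on a set of volume at most $3\cdot2^{-j}$.

A maximum of squares is at most their sum. Hence the maximum of $|D|$ over these differences at level $j$ has root mean square $\lesssim2^{j(p-1)/2}N^{-1/2}$. The same bound holds for the upper indicators at level $0$, and for the functions $U-L$ at level $J$.

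If $L\le\ell\le U$ at level $J$, then $|D(U-\ell)|\le2^{1-J}+|D(U-L)|$. Following the links down to level $0$ gives

$$\Big(\mathbb E\sup_{\mathcal L}D(\ell)^2\Big)^{1/2}\lesssim2^{-J}+N^{-1/2}\sum_{j=0}^J2^{j(p-1)/2}.$$

Choosing $2^J\asymp N^{1/(p+1)}$ makes the right side $O(\Delta)$.

**The case $p\ge d$.** Fix a Schwartz function $\varphi\ge0$ on $\mathbb R^d$ with integral $1$ and Fourier support in the unit ball. Put $\varphi_r(x)=r^d\varphi(rx)$. For $\ell=1_\Omega$, let $W_r(x)=(1+r\operatorname{dist}(x,\partial\Omega))^{-2}$. Then

$$|\ell-\ell*\varphi_r|\lesssim W_r\lesssim W_r*\varphi_r,\qquad\int W_r\lesssim1/r. \tag{3}$$

The first inequality follows from the decay of $\varphi$. The second follows from $W_r(x-y)\ge W_r(x)(1+r|y|)^{-2}$, and the third from (R1). Since $W_r\le1$, we also get

$$\sum_{|k|>r}|\hat\ell(k)|^2\le\|\ell-\ell*\varphi_r\|_2^2\lesssim1/r. \tag{4}$$

Put $\lambda=\lambda_\Phi/2$, so that $\Phi(\lambda)\le N\lambda^{-d-1}$. Let $g=\ell*\varphi_\lambda$ and $h=CW_\lambda*\varphi_\lambda$, with $C$ chosen so that $|\ell-g|\le h$. Then

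$$|D(\ell)|\le|D(g)|+|D(h)|+2\int h .$$

Both $g$ and $h$ have frequencies in $|k|\le\lambda$. By (3), $\int h$ and $\|h\|_2^2$ are $O(1/\lambda)$.

Set $Y_r=N^{-2}\sum_{0<|k|\le r}|S(k)|^2$. Apply the Cauchy–Schwarz inequality to $D(h)$, and to the part of $D(g)$ in each shell $r/2<|k|\le r$. By (4),

$$|D(\ell)|\lesssim\frac1\lambda+\sum_{j\ge0:\ r=2^{-j}\lambda\ge1}(Y_r/r)^{1/2}.$$

The right side does not depend on $\ell$. For $1\le r\le\lambda$ we have $\mathbb EY_r\lesssim r^d\Phi(\lambda)/N\le r^d\lambda^{-d-1}$. The sum therefore has root mean square $\lesssim\sum_r r^{(d-1)/2}\lambda^{-(d+1)/2}\lesssim1/\lambda$. ∎

## B Proof of Lemma 1

The coefficients $\hat\ell_0(k)$ are real, even and supported on $\mathbb Z^q\times\{0\}$. We index them by $k\in\mathbb Z^q$. The standard Bessel estimate gives $|\hat\ell_0(k)|^2\lesssim|k|^{-q-1}$.

**The case $q=1$.** Here $d\ge3$, so $\Phi(r)=1$ for $r>N^{1/3}$. Put $\hat v(k)=-\frac12N^{-1/2}\operatorname{sign}\hat\ell_0(k)$ for $N^{1/3}<|k|\le N^{1/2}$, and $\hat v(k)=0$ otherwise. Then $\|v\|_\infty\le1$. Since $|\hat\ell_0(k)|=1/(\pi|k|)$ for odd $k$, we have $-\int\ell_0v\gtrsim N^{-1/2}\log N$.

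**The case $q\ge2$.** Put $\lambda=N^{1/(q+1)}$ if $q<d$, and $\lambda=2\lambda_\Phi$ if $q=d$. In both cases $1/\lambda\asymp\Delta$, and

$$\Phi(r)\ge N\lambda^{-q-1}\qquad(r>\lambda). \tag{5}$$

For $0<t\le1/4$ and $L>2$, Parseval's identity and the Bessel estimate give

$$ct\le\|\ell_0(\cdot+te_1)-\ell_0\|_2^2\le Ct^2\lambda+4\sum_{2\lambda\le|k|\le L\lambda}|\hat\ell_0(k)|^2+\frac C{L\lambda},$$

where $c,C>0$ depend only on $q$. Take $t=a/\lambda$ with $a$ a small constant, and then take $L$ to be a large constant. It follows that the middle sum is $\gtrsim1/\lambda$.

Fix a smooth radial function $\chi:\mathbb R^q\to[0,1]$ that equals $1$ for $2\le|\xi|\le L$ and vanishes for $|\xi|\le1$ and for $|\xi|\ge2L$. Define

$$\hat v(k)=-c'\chi(k/\lambda)\,\hat\ell_0(k).$$

Then $\|v\|_\infty\le c'\|\check\chi\|_1$ and $N|\hat v(k)|^2\lesssim c'^2N\lambda^{-q-1}$. By (5), a small constant $c'$ gives the first two properties. Finally,

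$$-\int\ell_0v=c'\sum_k\chi(k/\lambda)|\hat\ell_0(k)|^2\gtrsim1/\lambda .$$

When $\Phi\equiv1$, the frequencies in both cases lie in a ball of radius $O(N^{1/(q+1)})$ in $\mathbb Z^q$. ∎

## C Proof of Lemma 2

In this section implied constants depend only on $d$. Let $s$ be a large integer, to be fixed in terms of $d$ and $\varepsilon$. Put

$$n=\big\lfloor (N/(4ds))^{1/d}\big\rfloor,\qquad\rho=n/s,\qquad n_0=N-2dsn^d .$$

For large $N$ we have $sn^d\asymp N$, $\rho\ge1$ and $N/2\le n_0\le N$. We prove (b) for $|k|\le\rho$, which suffices once $s$ is fixed.

**Step 1: stratified points.** Let $H:[0,1]\to[0,1]^d$ be a measure-preserving curve that is Hölder continuous with exponent $1/d$ [12]. The function $1+(N/n_0)\,v\circ H$ is a probability density with values in $[1/2,3/2]$. Split $[0,1]$ into $n_0$ intervals of equal mass. At time $0$, draw one point independently from the normalized density on each interval, and map it by $H$.

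Each of these points ranges over a set of diameter $O(N^{-1/d})$, which we call its stratum. Their laws add up to $(n_0+Nv)\,dx$.

**Step 2: shrinking cubes.** Cut $\mathbb T^d$ into $n^d$ cubical *tiles* of side $1/n$. The other $2dsn^d$ points begin as cubes and form two teams. For every tile $T$ and every $a\in\{1,\dots,d\}$, each team has a *block* $(T,a)$ of $s$ cubes, all initially equal to $T$.

The teams move alternately at times $t=1,2,\dots$. The cubes of the team moving at time $t$ have side $\sigma_t=2^{-\lfloor(t-1)/2\rfloor}/n$. Each is replaced by one of its $2^d$ subcubes of half the side, labelled by a sign vector in $\{\pm1\}^d$. In the limit every cube shrinks to a point.

A *balanced draw with mean* $u\in[-1/2,1/2]$ produces $s$ signs as follows. Round $s(1+u)/2$ to an adjacent integer, randomly and without bias. Give the sign $+1$ to a uniformly chosen subset of that size. Each sign has mean $u$. The sum of the signs is within $2$ of $su$ and has variance at most $1$.

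In block $(T,a)$, coordinate $a$ uses a balanced draw with mean $u_{T,a}$, to be chosen in Step 4. The other coordinates use balanced draws with mean $0$. Given the past, all draws are independent.

Let $\mathcal F_t$ be the history up to time $t$, with $\mathcal F_{-1}$ trivial. Let $\nu_t$ be the sum of the point masses from Step 1 and the uniform probability measures on all cubes after time $t$. Put $\nu_{-1}=N(1+v)\,dx$. Decompose each increment into drift and noise:

$$\nu_t-\nu_{t-1}=\xi_t+\eta_t,\qquad\xi_t=\mathbb E[\nu_t-\nu_{t-1}\mid\mathcal F_{t-1}].$$

Note that $\xi_0=0$. Write $f_Q$ for the average of $f$ on $Q$, and $Q^\pm$ for the two halves of $Q$ in direction $a$. For $t\ge1$ and bounded $f$,

$$\xi_t(f)=\frac{s\sigma_t}4\sum_{T,a}u_{T,a}\,g_{T,a}(f),\qquad g_{T,a}(f)=\frac2{s\sigma_t}\sum_{Q\in(T,a)}(f_{Q^+}-f_{Q^-}). \tag{6}$$

Since $Q^+=Q^-+(\sigma_t/2)e_a$, there is a probability measure $\pi_{T,a}$ on $T$ such that $g_{T,a}(f)=\pi_{T,a}(\partial_af)$ for smooth $f$. The team moving at time $t$ rested at time $t-1$. Therefore $g_{T,a}$ and $\pi_{T,a}$ are $\mathcal F_{t-2}$-measurable.

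**Step 3: size of the noise.** For a probability measure $\mu$ and a base point $z$, define a vector measure $\omega$ by

$$\omega(G)=\int\!\!\int_0^1(x-z)\cdot G(z+\tau(x-z))\,d\tau\,d\mu(x).$$

Then $\mu(f)-f(z)=\omega(\nabla f)$. The total mass of $\omega$ is the barycenter of $\mu$ minus $z$.

At time $0$, apply this to each point mass, with $z$ a fixed point of its stratum. At time $t\ge1$, apply it to each new cube, with $z$ the center of its parent. Let $w_t$ be the sum of the centered measures $\omega-\mathbb E[\omega\mid\mathcal F_{t-1}]$. Then $\eta_t(f)=w_t(\nabla f)$ for smooth $f$.

Fix a real even Schwartz function $\kappa$ with $\hat\kappa=1$ on the unit ball. Let $K$ be the periodization of $\rho^d\kappa(\rho\,\cdot)$. With $|x|$ denoting distance to $0$ on the torus,

$$|K(x)|+\rho^{-1}|\nabla K(x)|\lesssim K^\sharp(x):=\rho^d(1+\rho|x|)^{-d-1}.$$

We have $\int K^\sharp\lesssim1$, and $K^\sharp$ varies by a bounded factor over distances $O(1/\rho)$. We claim that for $t\ge0$ and every bounded $\mathcal F_{t-1}$-measurable vector field $g$,

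$$\|K*w_t\|_\infty\lesssim s^{-1/d}N\sigma_{t+1}, \tag{7}$$

$$\mathbb E\big[\,|w_t(K*g)|^2\mid\mathcal F_{t-1}\big]\lesssim s^{-2/d}N\sigma_{t+1}^2\|g\|_\infty^2. \tag{8}$$

For $t=0$, the measure $w_0$ is a sum of $n_0$ independent centered pieces. Each has total variation $\lesssim N^{-1/d}\asymp s^{-1/d}\sigma_1$, which gives (8). Each is supported within $O(N^{-1/d})$ of its stratum. Hence

$$|K*w_0(x)|\lesssim N^{-1/d}\sum_{i\le n_0}\mathbb EK^\sharp(x-x_i)\lesssim N^{1-1/d},$$

which gives (7).

For $t\ge1$, the measure $w_t$ is a sum of $dn^d\asymp N/s$ conditionally independent centered pieces, one for each block. A piece $w$ is supported on its tile $T$ and has total variation $O(s\sigma_t)$. Because the draws are balanced, its total mass is only $O(\sigma_t)$. Using $s/n=1/\rho$, we get

$$|w(G)|\lesssim\sigma_t\sup_T\big(|G|+\rho^{-1}|\nabla G|\big). \tag{9}$$

Taking $G=K(x-\cdot)e_a$ and summing over the blocks gives $\|K*w_t\|_\infty\lesssim\sigma_tN/s$. Taking $G=K*g$ bounds the conditional variance by $O(\sigma_t^2\|g\|_\infty^2N/s)$. Since $\sigma_t\le2\sigma_{t+1}$ and $d\ge2$, both (7) and (8) follow. These estimates hold for any choice of means in $[-1/2,1/2]$.

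**Step 4: choice of the means.** Suppose the process is defined up to time $t\ge0$. Let $\pi_{T,a}$ belong to the team moving at time $t+1$, and define

$$U_aF=K*\Big(F-\sum_T\Big(\int_TF\Big)\pi_{T,a}\Big).$$

For $y\in T$, the integral kernel of $U_a$ is $K(x-y)-\pi_{T,a}(K(x-\cdot))$. This is $O(s^{-1}K^\sharp(x-y))$, because $\rho/n=1/s$. For large $s$, the operator $U_a$ and its transpose therefore have norm at most $1/2$ on $L^2$ and on $L^\infty$. Writing $w_{t,a}$ for component $a$ of $w_t$, put

$$F_a=(I-U_a)^{-1}(K*w_{t,a}),\qquad u_{T,a}=-\frac4{s\sigma_{t+1}}\int_TF_a .$$

By (7), $|u_{T,a}|\lesssim s^{-1/d}$. For large $s$ this is at most $1/2$, so the process is defined for all time.

Take Fourier coefficients in the identity $F_a-U_aF_a=K*w_{t,a}$. They show that $\sum_T(\int_TF_a)\pi_{T,a}$ and $w_{t,a}$ agree at all frequencies $|k|\le\rho$. By (6),

$$\xi_{t+1}(f)=-w_t(\nabla f)=-\eta_t(f)\qquad\text{if $f$ has frequencies in }|k|\le\rho. \tag{10}$$

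For an arbitrary bounded $f$, put $g_a=\sum_Tg_{T,a}(f)1_T$ and $\tilde g_a=(I-U_a^{\top})^{-1}g_a$. Then (6) gives

$$\xi_{t+1}(f)=-\sum_a\int F_ag_a=-w_t(K*\tilde g),\qquad\|\tilde g_a\|_r\le2\|g_a\|_r\quad(r=2,\infty). \tag{11}$$

The field $\tilde g$ is $\mathcal F_{t-1}$-measurable. Hence $(\xi_{t+1}(f))_{t\ge0}$, like $(\eta_t(f))_{t\ge0}$, is a martingale difference sequence for $(\mathcal F_t)$.

**Step 5: proof of (a) and (b).** We have

$$\nu_J(f)-\nu_{-1}(f)=\sum_{t=0}^J\eta_t(f)+\sum_{t=0}^{J-1}\xi_{t+1}(f). \tag{12}$$

For continuous $f$, the value $\nu_J(f)$ converges boundedly to $\sum_jf(x_j)$. The right side of (12) has mean zero. This identifies the intensity measure and proves (a).

If $f$ has frequencies in $|k|\le\rho$, then by (10) the right side of (12) equals $\eta_J(f)$. This is $O(N\sigma_J\|\nabla f\|_\infty)$ and tends to $0$, which proves (b).

**Step 6: proof of (c).** Let $f(x)=e(-k\cdot x)$ with $k\ne0$. We bound the two sums in (12) separately.

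For the drift, write $\sigma=\sigma_{t+1}$. We have $|g_{T,a}(f)|\le2\pi|k|$. Also $|f_{Q^\pm}|\lesssim1/(\sigma|k|)$, so (6) gives $\sigma\|g\|_\infty\lesssim\min(\sigma|k|,1/(\sigma|k|))$. Each dyadic scale occurs twice. By (8) and (11),

$$\sum_t\mathbb E|\xi_{t+1}(f)|^2\lesssim s^{-2/d}N .$$

For the noise, first note that $\mathbb E|\eta_0(f)|^2\le n_0$. Next, let $\zeta_1,\dots,\zeta_s$ be the sign vectors of one block. Given the past, all functions $h_1,\dots,h_s$ satisfy

$$\operatorname{Var}\sum_jh_j(\zeta_j)\le\frac s{s-1}\sum_j\operatorname{Var}h_j(\zeta_j). \tag{13}$$

This is proved as in Owen's bound for Latin hypercube sampling [13]. The signs of a balanced draw are exchangeable, and their sum has variance at most $1\le s(1-u^2)$. Thus two signs in coordinate $a$ have correlation $r_a\in[-1/(s-1),0]$. Expand each $h_j$ in products of standardized signs, indexed by sets $I\subseteq\{1,\dots,d\}$. Terms with different $I$ are orthogonal. For $I\neq\emptyset$, the $s\times s$ covariance matrix has diagonal entries $1$ and off-diagonal entries $r_I=\prod_{a\in I}r_a$. Since $-1/(s-1)\le r_I\le1/(s-1)^2$, its norm is at most $s/(s-1)$. This proves (13).

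The quantity $|f_Q|^2$ depends only on the side $\sigma$ of the cube $Q$. Call it $\psi(\sigma)\in[0,1]$. For a uniformly chosen subcube $Q'$, we have $\mathbb E|f_{Q'}-f_Q|^2=\psi(\sigma/2)-\psi(\sigma)$. Our choice of $Q'$ has density at most $1+|u_{T,a}|$ with respect to the uniform choice. Therefore

$$\operatorname{Var}(f_{Q'}\mid\mathcal F_{t-1})\le\big(1+O(s^{-1/d})\big)\big(\psi(\sigma_t/2)-\psi(\sigma_t)\big).$$

These bounds telescope along each shrinking cube. With (13), they give

$$\sum_t\mathbb E|\eta_t(f)|^2\le\big(1+O(s^{-1/d})\big)N .$$

Martingale differences are orthogonal, so (12) and the triangle inequality yield $\operatorname{Var}S(k)\le(1+O(s^{-1/d}))N$. Choosing $s$ large proves (c). ∎

## D Proof of Theorem 3

Use the sampler of Appendix C with $v=0$, followed by a uniform translation. The spectral claims follow from Lemma 2. The translation does not change the supremum over $\mathcal B_d$, so we ignore it. Constants may now depend on $s$. The argument follows Beck's bound for jittered sampling [14].

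Let $f$ be the indicator of a ball with radius in $[1/8,3/8]$. Given $\mathcal F_{t-1}$, each of $\eta_t(f)$ and $\xi_{t+1}(f)$ is a sum of independent centered bounded terms. We show that the squares of the bounds add up to $O(N^{1-1/d})$.

For $\eta_t(f)$, only the strata or tiles that meet the sphere contribute. There are $O(N^{1-1/d})$ of them, and each contributes $O(1)$.

For $\xi_{t+1}(f)$, equations (9) and (11) bound the term of a block in $T$ by $O(\sigma_t\sup_TK^\sharp*|\tilde g|)$. The function $K^\sharp*|\tilde g|$ varies by a bounded factor on each tile. So the squares add up to

$$O\big(\sigma_t^2n^d\|K^\sharp*|\tilde g|\,\|_2^2\big)=O\big(\sigma_t^2n^d\|g\|_2^2\big).$$

By (6), the field $g$ is $O(1/\sigma_t)$ and is supported on the tiles that meet the sphere. These have total volume $O(1/n)$, which gives the bound $O(n^{d-1})$.

By (12) and the Azuma–Hoeffding inequality, $\nu_J(f)-N\int f$ is sub-Gaussian with variance parameter $O(JN^{1-1/d})$. Choose $J\asymp\log N$ so that all cubes have diameter at most $1/N$ after time $J$.

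Fix a $1/N$-net of $\mathbb T^d$ with $O(N^d)$ points. The number of samples in any ball of radius $1/4$ lies between the $\nu_J$-measures of the two balls of radii $1/4\pm2/N$ around a nearest net point. Their volumes differ by $O(1/N)$. Taking the maximum over these $O(N^d)$ balls gives

$$\mathbb E\sup_{\mathcal B_d}D(\ell)^2\lesssim N^{-2}\big(1+JN^{1-1/d}\log N\big)\lesssim N^{-1-1/d}\log^2N .\qquad∎$$

## E Proof of Theorem 4

Take $v$ from Lemma 1 with $\Phi\equiv1$, and let $\Lambda$ be its set of frequencies. Draw $2N$ independent uniform points $y_i^+,y_i^-$. We will choose signs $\zeta_i$ and output $x_i=y_i^{\zeta_i}$. Define

$$m_i(\theta)=\tfrac14\big(v(y_i^+-\theta)-v(y_i^--\theta)\big),\qquad C_{ij}=\int m_i(\theta)m_j(\theta)\,d\theta .$$

**A norm bound.** We use the matrix Chernoff inequality [15, Theorem 1.1] in the following form. If independent positive semidefinite $M\times M$ matrices have norm at most $R$ and their sum has mean $NI$, then the sum has norm above $2N$ with probability at most $M(e/4)^{N/R}$.

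Apply this to the rank-one matrices generated by the vectors $(e(k\cdot y_i^\pm))_{k\in\Lambda}$, with $M=R=|\Lambda|\lesssim N^{q/(q+1)}$. Let $\mathcal G$ be the event that

$$\sum_{k\in\Lambda}\Big|\sum_ia_i\,e(k\cdot y_i^\pm)\Big|^2\le2N|a|^2$$

for both choices of sign and all $a\in\mathbb R^N$. Then $\Pr(\mathcal G^c)=O(1/N)$. On $\mathcal G$, Parseval's identity and $|\hat v|^2\le1/N$ give

$$a^\top Ca\le\frac18\sum_\pm\int\Big(\sum_ia_iv(y_i^\pm-\theta)\Big)^2d\theta\le\frac12|a|^2 .$$

So $\|C\|\le1/2$.

**Signs with correlations $-C_{ij}$.** We use the Gaussian sine device familiar from Grothendieck's inequality [16]. On $\mathcal G$, put $\Sigma_{ii}=1$ and $\Sigma_{ij}=-\sin(\pi C_{ij}/2)$ for $i\ne j$.

The operator norm is submultiplicative for entrywise products. Hence the matrix $(\sin(\pi C_{ij}/2))$ has norm at most $\sinh(\pi/4)<1$. Its diagonal is nonnegative, so $\Sigma$ is positive definite. The signs of a centered Gaussian vector with covariance $\Sigma$ have correlations $\frac2\pi\arcsin\Sigma_{ij}=-C_{ij}$ for $i\ne j$.

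**The sampler.** Off $\mathcal G$, use independent fair signs. On $\mathcal G$, draw a uniform $\theta$ and choose one of three rules:

1. With probability $1/4$, use independent signs with means $m_i(\theta)$.
2. With probability $1/4$, use independent signs with means $-m_i(\theta)$.
3. With probability $1/2$, use the Gaussian signs.

Given all the $y_i^\pm$, the law of $\zeta$ is invariant under $\zeta\mapsto-\zeta$, and $\mathbb E\zeta_i\zeta_j=\frac12C_{ij}-\frac12C_{ij}=0$ for $i\neq j$. Any three signs are therefore independent and fair, whatever the values of the $y_i^\pm$. Hence any three output points are independent and uniform. Translating all the $y_i^\pm$ by one vector preserves $\mathcal G$ and $C$ and only shifts $\theta$, so the sampler is homogeneous.

**The error.** Suppose Rule 1 is applied regardless of $\mathcal G$. Given $\theta$, every bounded $f$ then satisfies

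$$\mathbb Ef(x_i)=\int f+\tfrac12\,\mathbb E\big[m_i(\theta)\big(f(y_i^+)-f(y_i^-)\big)\big]=\int f\,\big(1+\tfrac14v(\cdot-\theta)\big).$$

Under this rule, $\mathbb E\,D(\ell_\theta)=-\frac14\int\ell_0v$. Since $|D|\le1$, and $D(\ell_{\rm ERM})\ge0$ always by (2), the actual sampler satisfies

$$\mathbb E\,D(\ell_{\rm ERM})\ge\frac14\Big(-\frac14\int\ell_0v-\Pr(\mathcal G^c)\Big)\gtrsim\Delta .\qquad∎$$

## F Proof of Corollary 1

Let $Z=\max_\theta D(\ell_\theta)\ge0$. We know that $\mathbb EZ\gtrsim\Delta$ and $\mathbb EZ^2\lesssim\Delta^2$. By the Paley–Zygmund inequality, there is $c>0$ with $\Pr(Z\ge3c\Delta)\ge c$.

Put $V=\int\ell_0$. Let $\ell^*$ be the indicator of the concentric ball, in the same $q$ coordinates, with $\int\ell^*=V-c\Delta$. We claim that $\mathbb E\,D(\ell^*)^2=o(\Delta^2)$.

If $p\le d-1$, formula (1) gives $O(1/N)$, and $N\Delta^2\to\infty$. If $p\ge d$, split the sum in (1) at $\lambda=\lambda_\Phi/2\le\sqrt N$ and use (4). This gives

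$$\mathbb E\,D(\ell^*)^2\lesssim\frac{\Phi(\lambda)}N+\frac1{N\lambda}\le\lambda^{-d-1}+\lambda^{-3}=o(\Delta^2).$$

With probability at least $c-o(1)$, we therefore have both $Z\ge3c\Delta$ and $|D(\ell^*)|\le c\Delta$. On this event, some $\ell_\theta$ has empirical risk at most $V-3c\Delta$, while $\ell^*$ has empirical risk at least $V-2c\Delta$. Every empirical risk minimizer then rejects $\ell^*$ and has excess risk $c\Delta$. ∎
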